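# Counting the clusters of a perturbed block Markov chain up to the exact breakdown point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of clusters $K$ of a Block Markov Chain (BMC) on $n$ states can be estimated from a path of length $T=\omega(n)$, provided that the path follows the model exactly. We remove this proviso. At every step, with probability $\varepsilon$, the next state may be chosen by an arbitrary rule that depends on the whole past. We determine the level $\varepsilon_{\mathrm{count}}$ at which $K$ is lost. Below it, a polynomial-time algorithm finds $K$ from a path of length $O(n)$, with exponentially small failure probability. Above it, one Markov chain is a perturbation both of the given BMC and of a BMC with fewer clusters, so no path length helps. We also determine the level $\varepsilon_{\mathrm{rec}}\le\varepsilon_{\mathrm{count}}$ at which the clusters themselves are lost. Below it, we misclassify a fraction $e^{-\Omega(T/n)}$ of the states.

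## 1 Introduction

In the Stochastic Block Model (SBM), hidden groups of vertices determine the edge probabilities of a random graph. A Block Markov Chain is the analogue for sequential data: hidden clusters of states determine the transition probabilities, and one observes a single path [3].

Real sequences follow such a model only approximately. A sequence of DNA codons, for example, can have a clear cluster structure while each codon also has habits of its own. Cronk's thesis [1] shows experimentally that this matters. On DNA data and on slightly perturbed BMCs, its estimate of $K$ keeps increasing as the path gets longer.

### 1.1 Focus of this paper

The main theorem of [1], developed further by Van Vuren, Cronk and Sanders [2], concerns exact BMCs. It states that $K$ is found with high probability when $T=\omega(n)$, and that a fraction $O_{\mathbb P}(n/T)$ of the states is misclassified. We ask:

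- How large a perturbation can be allowed if we still want to find $K$?
- How large a perturbation can be allowed if we still want to find the clusters?
- Can both limits be reached in polynomial time, without a longer path?

We answer the first two questions exactly and the third affirmatively. The conclusions of the main theorem of [1] follow, for our algorithm, by setting the perturbation to zero.

### 1.2 Methodology

A perturbation of level $\varepsilon$ leaves a fraction $1-\varepsilon$ of every transition probability in place. We therefore look for a block matrix with as few blocks as possible that carries this much mass and lies below the observed counts on every rectangle.

The difficulty is computational. There are exponentially many partitions, and the perturbed transitions can form an arbitrary sparse graph with many large singular values. Our main tool, Lemma 4, computes a bounded matrix that lies approximately below the counts and approximately above the BMC's own contribution. Since it is bounded, this matrix can be compressed until exhaustive search is cheap.

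### 1.3 Related work

#### 1.3.1 Clustering in BMCs

Sanders, Proutière and Yun [3] obtain an exponentially small fraction of misclassified states for exact BMCs with known $K$. The closest works to ours are [1] and [2]. They treat unknown $K$ by adapting the method of [6] and using the spectral bounds of [4]. Perturbed BMCs are studied numerically in [1, 5], and [2] also tests model violations numerically. We know of no earlier guarantee for estimating $K$ under a perturbation of fixed positive size.

#### 1.3.2 Robust clustering in SBMs

The algorithms of [8, 9, 10] recover a known number of communities despite adversarial changes to a graph. Our concern is the number of clusters and the exact perturbation level at which it is lost. From Guédon and Vershynin [7] we take the idea of controlling a semidefinite program on sparse data through Grothendieck's inequality.

#### 1.3.3 Contamination models

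Our model applies Huber's contamination [14] to each transition. Reporting the simplest model compatible with the data follows Donoho [16], and is close to the mixture index of fit of [17]. Our lower bound applies the standard two-point argument for contamination, as in [15], to each row of the transition matrix.

#### 1.3.4 Cut norms and regularity

Compressing a bounded matrix and then searching exhaustively is due to Frieze and Kannan [12]. The efficient sparse version [13] excludes dense spots, which a perturbation is free to create. Replacing a sparse object by a bounded one is the idea behind dense model theorems [18]. Selecting a stable scale by the pigeonhole principle is a standard device in regularity arguments.

### 1.4 Notation

Let $V=[n]=\{1,\dots,n\}$ and $d=T/n$. Total variation distance is written $\mathrm{TV}$. Inequalities between matrices are entrywise. For $Z\in\mathbb R^{n\times n}$ and $S,U\subseteq V$, put

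$$Z(S,U)=\frac1{n^2}\sum_{x\in S,\,y\in U}Z_{xy},\qquad \|Z\|_\square=\max_{S,U}|Z(S,U)|,$$

$$\|Z\|_{\mathrm{sdp}}=\frac1{n^2}\max\Big\{\sum_{x,y}Z_{xy}\langle u_x,v_y\rangle:\ u_x,v_y\in\mathbb R^{2n},\ \|u_x\|_2,\|v_y\|_2\le1\Big\}.$$

We write $A\preceq_\eta B$ if $A(S,U)\le B(S,U)+\eta$ for all $S,U$. Such relations can be chained by adding their errors.

## 2 State of the art

### 2.1 Block Markov Chains

Fix $K$, a positive probability vector $\alpha$, and an irreducible stochastic $K\times K$ matrix $p$ with stationary law $\pi$. For each $n$, let $\sigma:V\to[K]$ define clusters $\mathcal V_a=\sigma^{-1}(a)$ with $|\mathcal V_a|/n\to\alpha_a$. The BMC has transition matrix

$$P_{xy}=\frac{p_{\sigma(x)\sigma(y)}}{|\mathcal V_{\sigma(y)}|}.$$

For an estimate $\hat\sigma$, the number of misclassified states $|\mathcal E|$ is the minimum of $\#\{x:\hat\sigma(x)\ne s(\sigma(x))\}$ over permutations $s$ of $\mathbb N$. This is a metric on partitions.

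With $f_{ca}=\pi_cp_{ca}/\alpha_a$, the information quantity of [3] can be written as

$$I(\alpha,p)=\min_{a\ne b}\Big\{\frac{\pi_a}{\alpha_a}\sum_cp_{ac}\ln\frac{p_{ac}}{p_{bc}}+\sum_c\Big(f_{ca}\ln\frac{f_{ca}}{f_{cb}}-f_{ca}+f_{cb}\Big)\Big\}.$$

Call $a\neq b$ *twins* if $p_{ac}=p_{bc}$ and $p_{ca}/\alpha_a=p_{cb}/\alpha_b$ for all $c$. Both sums above are divergences, so $I(\alpha,p)>0$ exactly when there are no twins. A minimum over the empty set is $\infty$.

### 2.2 Spectral clustering with unknown $K$

Theorem 1 of [1] assumes an exact BMC with positive $p$, $I(\alpha,p)>0$ and $T=\omega(n)$. (The last condition is misprinted in its statement.) It concludes that a spectral algorithm returns $K$ clusters with high probability, and that $|\mathcal E|/n=O_{\mathbb P}(n/T)$. In [2], consistency is proved for irreducible $p$.

### 2.3 Perturbed BMCs

The perturbed BMC of [1, 5] has transition matrix

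$$\tilde P=(1-\varepsilon)P+\varepsilon\Lambda,\tag{1}$$

where $\Lambda$ is stochastic. We allow more.

**Definition 1.** Let $0\le\varepsilon<1$. A process $X_0,\dots,X_T$ in $V$ is an *$\varepsilon$-perturbed path* if, for all $t<T$ and $y\in V$,

$$\mathbb P[X_{t+1}=y\mid X_0,\dots,X_t]\ge(1-\varepsilon)P_{X_t,y}.\tag{2}$$

The process need not be Markov or stationary. The parameter $\varepsilon$ is only an upper bound on the actual perturbation.

The algorithm of [1] can fail for every $\varepsilon>0$. Take $K=1$ and let $\Lambda$ be the identity. For fixed $n$ and $T\to\infty$, the count matrix divided by $d$ converges to $\tilde P$, which has full rank and distinct rows. The algorithm's singular value threshold and neighborhood radius are $o(d)$, and its minimal cluster size tends to zero. So it returns $n$ clusters if $T$ grows fast enough.

Our algorithm takes $\varepsilon$ as an input. Some such input is unavoidable. Splitting a cluster in two and slightly favoring one half gives an exact BMC with $K+1$ clusters that also satisfies (2).

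### 2.4 Three standard inequalities

Grothendieck's inequality, in the form used in [11], gives

$$\|Z\|_\square\le\|Z\|_{\mathrm{sdp}}\le8\|Z\|_\square.\tag{3}$$

Let $M_t$ be a martingale with $M_0=0$ and increments bounded by 1 in absolute value. Azuma's inequality states that $\mathbb P[|M_t|\ge z]\le2e^{-z^2/(2t)}$. If the conditional variances of the increments sum to at most $v$, Freedman's inequality [20] gives the bound $2e^{-z^2/(2(v+z))}$.

## 3 Robust Clustering Algorithm with unknown $K$

For $n,d\ge3$, set

$$L=\max\{2,\lfloor\ln\ln\ln\min(d,n)\rfloor\},\qquad \ell=\lfloor d/L\rfloor,\qquad \xi=L^{-1/2}.$$

### 3.1 Trimming and extracting a bounded matrix

We keep only the first $\ell$ departures from each state. Let $G_{xy}$ be $n/\ell$ times the number of kept transitions from $x$ to $y$. Then

$$G(S,V)\le|S|/n\quad\text{for all }S\subseteq V.\tag{4}$$

For $\eta>0$, define

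$$\mathcal C(\eta)=\big\{B\in[0,L]^{n\times n}:\ B\le G+Z\text{ for some }Z\text{ with }\|Z\|_{\mathrm{sdp}}\le\eta\big\},$$

and let $\mu(\eta)=\max_{B\in\mathcal C(\eta)}B(V,V)$. For $j=0,\dots,2L$, put $\eta_j=3^{-j}/L$ and compute

$$B_j\in\mathcal C(\eta_j)\quad\text{with}\quad B_j(V,V)\ge\mu(\eta_j)-1/L.\tag{5}$$

Let $\hat B=B_j$, where $j\in\{1,\dots,2L\}$ minimizes $B_{j-1}(V,V)-B_j(V,V)$.

### 3.2 Low-rank approximation

Write the singular value decomposition as $\hat B=\sum_rs_ru_rv_r^{\mathsf T}$, normalized so that $\|u_r\|_2^2=\|v_r\|_2^2=n$. Keep the terms with $s_r\ge1/L$. In these terms, round each entry of $u_r$ and $v_r$ toward zero to a multiple of $L^{-9}$. Call the resulting matrix $\hat R$.

Two states have the same *type* if all their rounded entries agree. List each type in increasing order and cut it into $L$ consecutive, possibly empty *chunks* whose sizes differ by at most one.

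### 3.3 Selecting the clusters

A *$k$-candidate* consists of a map $\tau:V\to[k]$ that is constant on chunks and a matrix $w\in\{0,1/L,2/L,\dots,L\}^{k\times k}$. It defines the block matrix $W_{xy}=w_{\tau(x)\tau(y)}$. We *accept* the candidate if

$$\frac1n\sum_yW_{xy}\ge1-\varepsilon-\xi\ \text{ for all }x,\qquad\text{and}\qquad W\preceq_\xi\hat R.\tag{6}$$

**Algorithm 1: Robust Clustering Algorithm with unknown $K$**

*Data:* $n$, $\varepsilon$ and a path $X_0,\dots,X_T$. *Result:* $\hat K$ and $\hat\sigma$.

1. Compute $G$ and $\hat B$ as in Section 3.1.
2. Compute $\hat R$ and the chunks as in Section 3.2.
3. Find the least $k\le L$ for which some $k$-candidate $(\tau,w)$ is accepted. Return $\hat K=k$ and $\hat\sigma=\tau$.
4. If there is no such $k$, return a single cluster.

The map $\tau$ in step 3 is onto, since an unused label could be deleted.

### 3.4 Improving the clusters

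**Algorithm 2: Robust Cluster Improvement Algorithm**

1. Run Algorithm 1 on the first half of the path, obtaining $\hat{\mathcal V}_1,\dots,\hat{\mathcal V}_{\hat K}$.
2. In the second half, let $r_x(j)$ be the fraction of the departures from $x$ that enter $\hat{\mathcal V}_j$. Set $r_x=0$ if there are none.
3. If $\varepsilon>0$, put $z_x=r_x$. If $\varepsilon=0$, put $z_x=(r_x,h_x)$, where $d\cdot h_x(j)$ is the number of transitions from $\hat{\mathcal V}_j$ to $x$ in the second half.
4. Assign each $x$ to a label $a$ that minimizes the median of $\|z_x-z_y\|_1$ over $y\in\hat{\mathcal V}_a$.

## 4 Main results

### 4.1 The two critical levels

We first describe a competing BMC by the overlap of its clusters with the true ones. A *$k$-rival* is a pair $(\gamma,p')$. Here $\gamma$ is a nonnegative $K\times k$ matrix with row sums $\alpha_a$ and positive column sums $\beta_j$, and $p'$ is a stochastic $k\times k$ matrix. Define

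$$D_{ai}=\frac12\sum_{b,j}\gamma_{bj}\Big|\frac{p_{ab}}{\alpha_b}-\frac{p'_{ij}}{\beta_j}\Big|=\sum_{b,j}\gamma_{bj}\Big(\frac{p_{ab}}{\alpha_b}-\frac{p'_{ij}}{\beta_j}\Big)_+,\qquad D=\max_{(a,i):\,\gamma_{ai}>0}D_{ai}.\tag{7}$$

Thus $D_{ai}$ is the total variation distance between the two transition laws of a state in true cluster $a$ and rival cluster $i$. For $k=K$, let $\mathrm{err}(\gamma)=1-\max_s\sum_a\gamma_{a,s(a)}$, where $s$ ranges over permutations of $[K]$. Put

$$\Delta=\inf\{D:\ k\text{-rivals with }k<K\},\qquad \delta=\min_{a\ne b}\mathrm{TV}(p_{a\cdot},p_{b\cdot}),$$

$$\Psi(\rho)=\sup\{\mathrm{err}(\gamma):\ K\text{-rivals with }D\le\rho\}.$$

These quantities do not depend on $n$. The critical levels are

$$\varepsilon_{\mathrm{count}}=\frac{\Delta}{1+\Delta},\qquad\varepsilon_{\mathrm{rec}}=\frac{\delta}{2+\delta},$$

both read as 1 when $K=1$. We write $\rho=\varepsilon/(1-\varepsilon)$. Then $\varepsilon<\varepsilon_{\mathrm{count}}$ means $\rho<\Delta$, and $\varepsilon<\varepsilon_{\mathrm{rec}}$ means $\rho<\delta/2$.

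**Proposition 1.**

(a) $\Delta\ge\delta/2$, so $\varepsilon_{\mathrm{rec}}\le\varepsilon_{\mathrm{count}}$.

(b) $\Psi(\rho)=0$ if $\rho<\delta/2$, and $\Psi(\rho)>0$ if $\rho>\delta/2$.

(c) If $I(\alpha,p)>0$, then $\Delta>0$ and $\lim_{\rho\downarrow0}\Psi(\rho)=\Psi(0)=0$.

### 4.2 Performance of the algorithms

Constants may depend on $\varepsilon$ and on the sequence of BMCs. They never depend on the perturbation or on the initial state.

**Theorem 1.** *Let $0\le\varepsilon<1$ and $\zeta>0$. There is a constant $C$ such that, for all $n\ge C$, all $T\ge Cn$ and every $\varepsilon$-perturbed path, the output of Algorithm 1 satisfies the following with probability at least $1-\exp(-T/\ln(T/n))$:*

*(a) $\hat K\le K$.*

*(b) If $\varepsilon<\varepsilon_{\mathrm{count}}$, then $\hat K=K$ and $|\mathcal E|/n\le\Psi(\rho)+\zeta$.*

*The running time is polynomial in $n$ and $T$, with an exponent that does not depend on the model.*

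**Theorem 2.** *Let $T=\omega(n)$. Suppose that $\varepsilon<\varepsilon_{\mathrm{rec}}$, or that $\varepsilon=0$ and $I(\alpha,p)>0$. There is a constant $c>0$ such that, for every $\varepsilon$-perturbed path, with high probability Algorithm 2 returns exactly $K$ clusters and*

$$\frac{|\mathcal E|}{n}\le e^{-cT/n}.$$

In particular, recovery is exact once $T\ge(2/c)\,n\ln n$. The case $\varepsilon=0$ is included so that Theorem 2 covers the whole setting of [1]. The exponential rate in that case goes back to [3].

### 4.3 Neither level can be improved

**Theorem 3.**

*(a) Let $\varepsilon>\varepsilon_{\mathrm{count}}$. There is a sequence of BMCs $P'$ with fixed parameters $(\beta,p')$, fewer than $K$ clusters, $p'$ positive and $I(\beta,p')>0$, with the following property. For all large $n$, a single stochastic matrix $\tilde P$ has the form (1) with respect to both $P$ and $P'$.*

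*(b) Let $0\le\rho'<\rho$ and $\psi<\Psi(\rho')$. The same holds for BMCs $P'$ with exactly $K$ clusters whose partition is at distance at least $\psi n$ from that of $P$. If $\varepsilon>\varepsilon_{\mathrm{rec}}$, one can take $\psi>0$.*

In case (a), an estimator that returns $K$ on $\tilde P$ overestimates the number of clusters of $P'$. In case (b), every partition misclassifies at least $\psi n/2$ states for one of the two BMCs. Both statements hold for any path length and any computing power, and they use only the Markov perturbations (1). They also show that the term $\Psi(\rho)$ in Theorem 1 is optimal within a factor 2 at every continuity point of the monotone function $\Psi$.

### 4.4 Examples

For $K=2$, the only rival with fewer clusters is the uniform chain. Hence

$$\Delta=\max\{|p_{11}-\alpha_1|,\,|p_{21}-\alpha_1|\},\qquad\delta=|p_{11}-p_{21}|.$$

Section 4.3 of [1] uses $p_{11}=0.6$, $p_{21}=0.3$ and $\alpha_1=0.6$. For this chain, $\varepsilon_{\mathrm{rec}}=3/23$ and $\varepsilon_{\mathrm{count}}=3/13$. Between these levels the clusters can always be counted, but cannot always be recovered.

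Next take $K\ge2$ equal clusters and $p_{ab}=\lambda\mathbb 1[a=b]+(1-\lambda)/K$ with $0<\lambda<1$. Then $\delta=\lambda$. Merging two clusters and averaging their rows gives a rival with $D=\lambda/2$. By Proposition 1(a), both levels equal $\lambda/(2+\lambda)$.

## 5 Proof of the optimality of Algorithms 1 and 2

We first establish the properties of rivals. We then show that $\hat R$ lies between the BMC and the data, and deduce Theorem 1. Theorems 2 and 3 come last. Note that $L$ is large exactly when both $n$ and $d$ are large.

### 5.1 Properties of rivals

For a matrix $\gamma$ whose row sums differ from $\alpha$, we read (7) with its own row sums in place of $\alpha$.

**Lemma 1.** *Let $\gamma^{(\nu)}\to\gamma$ be nonnegative $K\times k$ matrices with total mass one, positive column sums, and row sums tending to $\alpha$. Let $p'^{(\nu)}\to p'$ be stochastic. Suppose that $\limsup_\nu D^{(\nu)}_{ai}\le\rho$ whenever $\gamma_{ai}>0$. Then the nonzero columns of $\gamma$, together with a suitable stochastic matrix, form a rival with $D\le\rho$.*

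*Proof.* Let $J$ index the nonzero columns. Choose a stochastic matrix $p''$ on $J$ with $p''_{ij}\ge p'_{ij}$ for $i,j\in J$. In the second expression for $D^{(\nu)}_{ai}$ in (7), discard the nonnegative terms with $j\notin J$. The remaining terms converge. Replacing $p'$ by $p''$ can only decrease their limits. □

*Proof of Proposition 1.* Call column $i$ of a rival *shared* if $\gamma_{ai},\gamma_{bi}>0$ for some $a\neq b$. If $k\le K$ and no column is shared, then $k=K$ and $\mathrm{err}(\gamma)=0$. If column $i$ is shared by $a$ and $b$, the triangle inequality gives

$$\delta\le \mathrm{TV}(p_{a\cdot},p_{b\cdot})\le D_{ai}+D_{bi}\le2D.\tag{8}$$

This proves (a) and the first half of (b).

For the second half, let $a,b$ attain $\delta$. Start from $\gamma=\mathrm{diag}(\alpha)$ and move mass $s$ from entry $(b,b)$ to entry $(b,a)$. Obtain $p'$ from $p$ by replacing row $a$ with $(p_{a\cdot}+p_{b\cdot})/2$. For small $s$ we have $\mathrm{err}(\gamma)=s$, and $D\to\delta/2$ as $s\downarrow0$.

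For (c), suppose that a rival has $D=0$ and that column $i$ is shared by $a$ and $b$. By (8), $p_{a\cdot}=p_{b\cdot}$. For any $c$, choose $j$ with $\gamma_{cj}>0$. Then $D_{cj}=0$ gives $p_{ca}/\alpha_a=p'_{ji}/\beta_i=p_{cb}/\alpha_b$. So $a$ and $b$ are twins, which is excluded.

Now take any sequence of rivals with $k\le K$ and $D\to0$. Pass to a subsequence on which $k$ is constant and the rivals converge. By Lemma 1 and the preceding paragraph, the limit has $K$ nonzero columns and error zero. This proves (c). □

### 5.2 Concentration of the trimmed counts

**Lemma 2.** *There is $c_0>0$ such that, for large $d$ and every nonempty $S\subseteq V$,*

$$\mathbb P\big[\#\{t<T:X_t\in S\}\le c_0d|S|\big]\le e^{-c_0d|S|}.$$

*Proof.* Choose $b$ with $|S\cap\mathcal V_b|\ge|S|/K$. By irreducibility, for each $a$ there is $1\le j\le K$ with $(p^j)_{ab}>0$. By (2), given any past that ends in $\mathcal V_a$, the path is in $S$ after $j$ further steps with probability at least

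$$(1-\varepsilon)^j(p^j)_{ab}\frac{|S|}{Kn}\ge c_1\frac{|S|}{n},$$

for a constant $c_1>0$. The number of visits therefore stochastically dominates a binomial variable with $\lfloor(T-1)/K\rfloor$ trials and success probability $c_1|S|/n$. A binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. □

Put $Q=nP$. Its entries are bounded by a constant. Let $H$ be the set of states with at least $\ell$ departures, and define

$$B^*_{xy}=(1-\varepsilon)Q_{xy}\,\mathbb 1[x\in H].$$

**Lemma 3.** *For large $L$, with probability at least $1-\exp(-T/\ln d)$,*

$$|V\setminus H|\le n/L\qquad\text{and}\qquad B^*\in\mathcal C(\eta_{2L}).\tag{9}$$

*Proof.* For large $L$ we have $\ell\le c_0d$. Apply Lemma 2 to all sets of more than $n/L$ states. The first assertion then fails with probability at most $2^ne^{-c_0T/L}$.

Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$. Let $\chi_t$ indicate that the departure at time $t$ is kept, and note that $\chi_t$ is $\mathcal F_t$-measurable. Define

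$$\bar G_{xy}=\frac n\ell\sum_{t<T}\chi_t\,\mathbb 1[X_t=x]\,\mathbb P[X_{t+1}=y\mid\mathcal F_t].$$

By (2), $B^*\le\bar G=G+Z$, where $Z=\bar G-G$. The entries of $B^*$ lie in $[0,L]$ for large $L$. It remains to bound $Z$.

For fixed $S$ and $U$,

$$n\ell\,Z(S,U)=\sum_{t<T}\chi_t\,\mathbb 1[X_t\in S]\big(\mathbb P[X_{t+1}\in U\mid\mathcal F_t]-\mathbb 1[X_{t+1}\in U]\big).$$

This is a sum of martingale increments bounded by 1. Since $n\ell\ge T/(2L)$, Azuma's inequality, a union bound and (3) give

$$\mathbb P\big[\|Z\|_{\mathrm{sdp}}>\eta_{2L}\big]\le2\cdot4^n\exp\Big(-\frac{\eta_{2L}^2T}{512L^2}\Big).$$

As $L\le\ln\ln\ln d$ and $\ln81<5$, we have $\eta_{2L}^2/L^2=81^{-L}L^{-4}\ge(\ln\ln d)^{-5}$ for large $d$. Because $n=T/d$, each of the two failure probabilities is at most $\frac12\exp(-T/\ln d)$ for large $d$. □

The rest of the proof of Theorem 1 is deterministic.

### 5.3 The bounded matrix and its low-rank approximation

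The matrix $\hat B$ was chosen for its total mass only. The next lemma shows that it is nearly maximal on every rectangle at once.

**Lemma 4.** *We have $\hat B\preceq_{1/L}G$. Moreover, every $B\in\mathcal C(\eta_{2L})$ satisfies $B\preceq_{2/L}\hat B$.*

*Proof.* Let $j$ be the selected index. Choose $\hat Z$ with $\hat B\le G+\hat Z$ and $\|\hat Z\|_{\mathrm{sdp}}\le\eta_j$. The first claim follows from (3).

By (3) and (4), $B_0(V,V)\le1+\eta_0\le2$. The $2L$ differences $B_{i-1}(V,V)-B_i(V,V)$ thus sum to at most 2, and the smallest is at most $1/L$. Together with (5), this gives

$$\mu(\eta_{j-1})\le\hat B(V,V)+2/L.\tag{10}$$

Let $B\in\mathcal C(\eta_{2L})$, with $B\le G+Z$ and $\|Z\|_{\mathrm{sdp}}\le\eta_{2L}\le\eta_j$. Fix $S$ and $U$. Define $(B',Z')$ to equal $(B,Z)$ on $S\times U$ and $(\hat B,\hat Z)$ elsewhere. Then $B'$ has entries in $[0,L]$, and $B'\le G+Z'$.

Setting a matrix to zero outside a rectangle does not increase $\|\cdot\|_{\mathrm{sdp}}$, because the vectors in its definition may be zero. The matrix $Z'$ is $\hat Z$ plus the restriction of $Z-\hat Z$ to $S\times U$. Hence

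$$\|Z'\|_{\mathrm{sdp}}\le\|\hat Z\|_{\mathrm{sdp}}+\|Z-\hat Z\|_{\mathrm{sdp}}\le3\eta_j=\eta_{j-1}.$$

So $B'\in\mathcal C(\eta_{j-1})$. By (10),

$$B(S,U)-\hat B(S,U)=B'(V,V)-\hat B(V,V)\le2/L.\qquad\square$$

**Lemma 5.** *We have $\|\hat R-\hat B\|_\square\le2/L$. The number $m$ of types is at most $(2L^{11}+1)^{2L^4}$.*

*Proof.* Since $\sum_rs_r^2=n^{-2}\|\hat B\|_F^2\le L^2$, at most $L^4$ terms are kept, and each has $s_r\le L$. The discarded part has spectral norm at most $n/L$, and therefore cut norm at most $1/L$.

For a kept term, the identity $u_r=\hat Bv_r/(ns_r)$ and the bound $\|v_r\|_1\le n$ give $\|u_r\|_\infty\le L^2$. The same holds for $v_r$. Each rounded entry thus takes at most $2L^{11}+1$ values, which bounds $m$. Rounding changes each matrix entry by at most $L^4\cdot L\cdot2L^2\cdot L^{-9}\le1/L$. □

On the event (9) we have $(1-\varepsilon)Q\preceq_{O(1/L)}B^*$. Lemmas 4 and 5 then give, for a constant $C_1$,

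$$(1-\varepsilon)Q\ \preceq_{C_1/L}\ \hat R\ \preceq_{3/L}\ G.\tag{11}$$

### 5.4 Proving that $\hat K\le K$

Assume (9), and let $L$ be large. Let $w_{ab}$ be $(1-\varepsilon)np_{ab}/|\mathcal V_b|$, rounded down to a multiple of $1/L$. These numbers are bounded by a constant. The matrix $(w_{\sigma(x)\sigma(y)})$ has row averages at least $1-\varepsilon-1/L$. By (11), it is $\preceq_{C_1/L}\hat R$.

Permuting states within types leaves $\hat R$ unchanged. Both properties are therefore preserved if we rearrange the labels $\sigma(x)$ into increasing order within each type.

After this rearrangement, at most $K-1$ chunks of each type contain more than one label. Give each such chunk a single label, and call the resulting map $\tau$. This changes at most $K(n/L+m)\le2Kn/L$ labels. Each rectangle sum, and the row average associated with each label, changes by $O(1/L)$.

Since $1/L=o(\xi)$, the $K$-candidate $(\tau,w)$ satisfies (6). Together with Lemma 3, this proves Theorem 1(a).

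### 5.5 Proving that $\hat K=K$

Assume (9), and let $(\tau,w)$ be the returned candidate, with $k\le K$ labels. Define

$$\gamma_{ai}=\frac{|\mathcal V_a\cap\tau^{-1}(i)|}{n},\qquad\beta_j=\sum_a\gamma_{aj},\qquad p'_{ij}=\frac{\beta_jw_{ij}}{\sum_l\beta_lw_{il}}.$$

Let $P'$ be the BMC with partition $\tau$ and cluster matrix $p'$. By (6) and (11),

$$W\ge(1-\varepsilon-\xi)\,nP'\qquad\text{and}\qquad W\preceq_{\xi+3/L}G.$$

Fix $(a,i)$ with $\gamma_{ai}>0$, and let $S=\mathcal V_a\cap\tau^{-1}(i)$. Choose $x\in S$, and put $U=\{y:P_{xy}\ge P'_{xy}\}$. All states of $S$ have the same row in $P$ and the same row in $P'$. Also, $\sum_y\max(P_{xy},P'_{xy})=1+D_{ai}$. For large $L$, (11) and (4) give

$$\begin{aligned}(1-\varepsilon-\xi)\,\gamma_{ai}(1+D_{ai})&\le(1-\varepsilon)Q(S,U)+W(S,V\setminus U)\\&\le G(S,V)+2\xi\\&\le\gamma_{ai}+2\xi.\end{aligned}\tag{12}$$

Now let $\rho<\Delta$. Suppose there are paths satisfying (9), with arbitrarily large $L$, for which $k<K$ or $|\mathcal E|/n>\Psi(\rho)+\zeta$. Take a sequence of them with $L\to\infty$, along which $k$ is constant and $(\gamma,p')$ converges.

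Whenever the limit of $\gamma_{ai}$ is positive, (12) gives

$$\limsup D_{ai}\le\frac1{1-\varepsilon}-1=\rho.$$

By Lemma 1, the nonzero columns of the limit form a rival with $D\le\rho<\Delta$. There must therefore be $K$ such columns, so $k=K$. Moreover, $|\mathcal E|/n=\mathrm{err}(\gamma)$ converges to the error of this rival, which is at most $\Psi(\rho)$. This contradiction proves Theorem 1(b).

### 5.6 Bounding the running time

Each problem (5) maximizes a linear function over a convex set of pairs $(B,Z)$. The norm $\|Z\|_{\mathrm{sdp}}$ is the value of a semidefinite program. The set is bounded, since $|Z_{xy}|\le n^2\eta_j$. It contains all pairs within entrywise distance $\eta_j/8$ of the constant matrices $(\eta_j/4,\eta_j/2)$. The ellipsoid method [19] therefore solves (5) in polynomial time. The singular value decomposition also takes polynomial time.

There are at most $L\cdot L^{mL}(L^2+1)^{L^2}$ candidates. The matrix $W-\hat R$ is constant on products of chunks, so its largest rectangle sum is attained on unions of chunks. Testing (6) thus requires at most $4^{mL}$ rectangles.

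By Lemma 5 and $L=O(\ln\ln\ln n)$, we have $m=(\ln n)^{o(1)}$. The total number of tests is therefore $n^{o(1)}$. This completes the proof of Theorem 1. □

### 5.7 Proving that the fraction of misclassified states is exponentially small

We now prove Theorem 2. By Proposition 1, its hypotheses imply $\rho<\Delta$ and $\Psi(\rho)=0$. By Theorem 1, with high probability the first half of the path yields $K$ clusters with $o(n)$ errors. This settles $K=1$, so let $K\ge2$.

Condition on such a first half, and match its labels with the true ones. The second half still satisfies (2). Uniformly in $x$,

$$\sum_{y\in\hat{\mathcal V}_j}P_{xy}=p_{\sigma(x)j}+o(1).$$

Fix a small constant $\theta>0$. Call $x$ *good* if it has a departure in the second half and

$$r_x(j)\ge(1-\varepsilon)p_{\sigma(x)j}-\theta\quad\text{for all }j.$$

For the analysis, extend the path beyond time $T$ using $P$. Each successive departure from $x$ enters $\hat{\mathcal V}_j$ with conditional probability at least $(1-\varepsilon)p_{\sigma(x)j}-\theta/2$. By Azuma's inequality, the frequency among the first $u$ departures violates the displayed bound with probability at most $2e^{-u\theta^2/8}$.

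By Lemma 2, $x$ has at least $c_0d/2$ departures in the second half, except with probability $e^{-c_0d/2}$. Summing over $j$ and over $u\ge c_0d/2$ shows that $x$ fails to be good with probability at most $e^{-2cd}$, for some $c>0$. By Markov's inequality, with high probability all but $ne^{-cd}$ states are good.

Let $x\in\mathcal V_a$ be good. The vector $r_x-(1-\varepsilon)p_{a\cdot}$ has sum $\varepsilon$, and its negative part has mass at most $K\theta$. Removing that part and rescaling the positive part gives a probability vector $\lambda_x$ with

$$\|r_x-(1-\varepsilon)p_{a\cdot}-\varepsilon\lambda_x\|_1\le2K\theta.\tag{13}$$

**Case 1: $0<\varepsilon<\varepsilon_{\mathrm{rec}}$.** For good states $x$ and $y$, (13) gives

$$\|z_x-z_y\|_1\ \begin{cases}\le2\varepsilon+4K\theta&\text{if }\sigma(x)=\sigma(y),\\ \ge2(1-\varepsilon)\delta-2\varepsilon-4K\theta&\text{otherwise.}\end{cases}$$

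Since $(1-\varepsilon)\delta>2\varepsilon$, the second bound exceeds the first when $\theta$ is small.

**Case 2: $\varepsilon=0$.** In this case there are no twins. Let $T\cdot O_{bj}$ be the number of second-half departures from $\mathcal V_b\cap\hat{\mathcal V}_j$, and put

$$\bar h_a(j)=\sum_bO_{bj}\frac{np_{ba}}{|\mathcal V_a|}.$$

For $x\in\mathcal V_a$, the quantity $d\,(h_x(j)-\bar h_a(j))$ is a sum of martingale increments bounded by 1. Their conditional variances sum to $O(d)$. By Freedman's inequality, we may add the requirement $\|h_x-\bar h_a\|_\infty\le\theta$ to the definition of good, after decreasing $c$.

For $b\ne j$, the set $\mathcal V_b\cap\hat{\mathcal V}_j$ has size $o(n)$, so $\mathbb E\,O_{bj}=o(1)$. By Lemma 2, each $O_{jj}$ exceeds a positive constant with high probability. Thus

$$\bar h_a(j)-\bar h_b(j)=O_{jj}\Big(\frac{p_{ja}}{\alpha_a}-\frac{p_{jb}}{\alpha_b}\Big)+o_{\mathbb P}(1).$$

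As there are no twins, with high probability the vectors $(p_{a\cdot},\bar h_a)$ are separated by a positive constant that does not depend on $\theta$. For each good $x$, the vector $z_x$ is within $\ell_1$-distance $3K\theta$ of the vector of its own cluster.

In both cases, for small $\theta$, every distance between good states of one cluster is smaller than every distance between good states of different clusters. More than half of each $\hat{\mathcal V}_a$ consists of good states of $\mathcal V_a$. The median rule therefore classifies every good state correctly. In particular, all $K$ labels are used. This proves Theorem 2. □

### 5.8 Proving that the levels are sharp

Under the hypothesis of Theorem 3(a), there is a rival with $k<K$ and $D<\rho$. Under that of Theorem 3(b), there is a $K$-rival with $D<\rho$ and $\mathrm{err}(\gamma)>\psi$.

For fixed $\gamma$, the quantity $D$ is continuous in $p'$. We may therefore take $p'$ positive and with distinct rows, so that $I(\beta,p')>0$.

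Choose partitions $\tau$ with $|\mathcal V_a\cap\tau^{-1}(i)|/n\to\gamma_{ai}$, leaving the intersection empty whenever $\gamma_{ai}=0$. Let $P'$ be the corresponding BMC. Then $\max_x\mathrm{TV}(P_{x\cdot},P'_{x\cdot})\to D<\rho$. Define

$$\tilde P_{xy}=\frac{\max(P_{xy},P'_{xy})}{1+\mathrm{TV}(P_{x\cdot},P'_{x\cdot})}.$$

This matrix is stochastic. Since $1/(1+\rho)=1-\varepsilon$, for large $n$ it dominates both $(1-\varepsilon)P$ and $(1-\varepsilon)P'$. It therefore has the form (1) with respect to each.

In case (b), the distance between the two partitions is $(\mathrm{err}(\gamma)+o(1))n\ge\psi n$. The last assertion of Theorem 3 follows from Proposition 1(b), with $\delta/2<\rho'<\rho$. □

## 6 Conclusion

Estimating the number of clusters does not require an exact BMC, or even a Markov chain. Under arbitrary history-dependent perturbations, the number of clusters survives up to level $\Delta/(1+\Delta)$, and the clusters themselves survive up to level $\delta/(2+\delta)$. Both levels are sharp, and both are reached in polynomial time at the path lengths used in [1, 2].

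The results are asymptotic. Because $L$ grows very slowly, the constants are enormous, and Algorithm 1 is not practical as stated. We have also not settled the behavior exactly at the two levels, the factor 2 between the bounds involving $\Psi$, or the best exponent $c$ in Theorem 2.
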